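# Robust Bayes Analysis with ε-Contamination in Both the Prior and the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian analysis is studied when the error density, as well as the prior, is in doubt. The setting is linear regression with a fixed number of coefficients, a growing sample, and uniformly bounded prior densities.

The main result is a necessary and sufficient condition for robustness. Suppose the true errors are normal, and consider any class of error densities which uniformly identify the coefficients and whose scores have a common linear bound. The shortest interval that is credible under every prior and every error density then has length of exact order $(1+w)/\sqrt n$, where $w$ is the Gaussian width of the set of scores. If $w=\infty$, the root-$n$ rate is lost, and the posterior probability of a one-sided hypothesis with boundary at the true value ranges, in the limit, from 0 to 1.

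Two classes of symmetric contaminations of the normal density are then analyzed, again for normal data. Preserving unimodality is not enough. In the location problem, the optimal length is asymptotic to an explicit multiple of $(\log n/n)^{1/3}$, and the multiple exceeds 3.7 however small ε may be. Preserving log-concavity is enough. For equicontinuous priors, the limiting range of posterior probabilities has exact order $\varepsilon^{1/4}$. Conditions are also given under which Type II maximum likelihood, applied to the prior and the model together, is asymptotically efficient.

*AMS subject classifications.* Primary 62F15; Secondary 62F35, 62G20.

*Key words and phrases.* Robust Bayes, ε-contamination, model robustness, brittleness, Gaussian width, type II maximum likelihood.

## 1. Introduction

### 1.1 The Problem

Berger and Berliner (1983) express doubt about an elicited prior $\pi_0$ through a class of priors of the form $(1-\varepsilon)\pi_0+\varepsilon q$. They ask how far posterior probabilities can move over the class, how small a region can be while remaining credible for the whole class, and what happens if one member is selected by Type II maximum likelihood (ML-II). Their sampling density is held fixed. They note that an error density could be contaminated in the same way, and they close by singling out the combination of the two uncertainties as an especially difficult extension.

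The difficulty is that the prior enters Bayes' theorem once, while the error density enters $n$ times. More data can therefore make the conclusions less robust. This paper determines when that happens.

We observe

$$X_i=z_i'\theta^*+e_i,\qquad i=1,\dots,n,$$

where $\theta^*\in\mathbb R^p$ and $p$ is fixed. The $z_i$ are bounded and nonrandom, and $n^{-1}\sum z_iz_i'\to V$, a positive definite matrix. The errors are independent with true density $f$. A Bayesian who adopts a prior density $\pi$ and an error density $h$ has marginal density

$$m(x|\pi,h)=\int\prod_i h(x_i-z_i'\theta)\,\pi(\theta)\,d\theta$$

and a posterior distribution $P^{\pi,h}(\cdot|x)$. We let $\pi$ range over a class $\Gamma$ and $h$ over a class $\mathcal H$, which need not contain $f$.

Fix a unit vector $v$ and $\alpha\in(0,1)$. Two measures of robustness will be used:

(i) $L_n$, the infimum of the lengths of intervals $I$ such that $P^{\pi,h}(v'\theta\in I|X)\ge1-\alpha$ for all $\pi\in\Gamma$ and $h\in\mathcal H$;

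(ii) $\underline P_n$ and $\overline P_n$, the infimum and supremum over $\Gamma\times\mathcal H$ of $P^{\pi,h}(v'\theta\le v'\theta^*|X)$.

The analysis will be called *brittle* if $\underline P_n\to0$ and $\overline P_n\to1$ in probability.

### 1.2 Classes of Priors and Models

Write $F(x)=1+|x|$, and let $\phi$ and $\Phi$ be the standard normal density and c.d.f. The following two conditions are assumed throughout.

**(P)** The densities in $\Gamma$ are uniformly bounded, and are uniformly bounded away from zero on compact sets. One of them, $\pi_0$, is continuous.

**(F)** The density $f$ is positive and locally absolutely continuous, $|f'|\le KFf$ for some $K$, and $Ee_1^6<\infty$.

Condition (P) holds for any uniformly bounded ε-contamination class containing its base prior, provided that prior is positive and continuous. The unimodality preserving class of Berger and Berliner is an example.

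Let $\psi_h=-h'/h$ be the score of $h$, and put

$$D_h(s)=E[\log h(e_1)-\log h(e_1-s)].$$

We call $\mathcal H$ *regular* if its members are positive and locally absolutely continuous and, for some constant $K$ and all $h\in\mathcal H$,

**(H1)** $|\psi_h|\le KF$, $\;h\le K/F$, and $h(0)\ge1/K$;

**(H2)** $D_h(s)\ge K^{-1}\min(s^2,1)$ for all $s$.

Condition (H2) says that all the models are estimating the same $\theta^*$. The classes of main interest consist of densities $h=(1-\varepsilon)\phi+\varepsilon g$, that is, densities $h\ge(1-\varepsilon)\phi$, where $0<\varepsilon<1$. If these are symmetric and unimodal and the data are normal, only the bound on the scores needs checking (Lemma 2.1). For inference about slopes, symmetry can be dropped as well (Corollary 2.1).

### 1.3 Results

For a weight function $\omega>0$, let $W_\omega$ be the centered Gaussian process with $EW_\omega(\psi)W_\omega(\tilde\psi)=\int\psi\tilde\psi\,\omega$. The *Gaussian width* of a set $\Psi$ of functions is

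$$w_\omega(\Psi)=E\sup_{\psi\in\Psi}|W_\omega(\psi)|.$$

We write simply $w_\omega$ when $\Psi=\{\psi_h:h\in\mathcal H\}$.

The main result is Theorem 2.2. For normal data and *every* regular class, $\sqrt nL_n$ is of exact order $1+w_\phi$, and the analysis is brittle if and only if $w_\phi=\infty$. For other $f$, the necessary and the sufficient conditions differ only in the weight given to the tails.

Section 3 transfers the unimodality preserving class from the prior to the model. This class is not regular. For a normal sample, Theorem 3.1 shows that it is brittle and finds the exact limit of $(n/\log n)^{1/3}L_n$.

Section 4 gives nonparametric classes, some containing heavy tailed densities, for which robustness does hold. If such a class contains $f$, then under mild further conditions the ML-II posterior is asymptotically the one that would be used if $f$ were known (Theorems 2.3 and 4.1).

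### 1.4 Relationship to Earlier Work

Ranges of posterior quantities for a fixed likelihood were found by Huber (1973), Berger and Berliner (1983), and Sivaganesan and Berger (1989). Gustafson and Wasserman (1995) study large sample sensitivity to the prior. Lavine (1991) computes posterior bounds when the prior and likelihood both vary, and Caprio et al. (2026) contaminate both in a random features model.

The closest general results are negative. Owhadi, Scovel and Sullivan (2015a, b) show that posterior conclusions can be moved arbitrarily within small total variation or Prokhorov neighborhoods of a model, and they ask whether some stability condition is missing. Theorem 2.2 identifies the condition for regular classes of regression models. Theorem 3.1 shows that brittleness can occur even when all the posteriors are uniformly consistent.

On the positive side, asymptotic normality of the posterior under a single misspecified model is known; see Kleijn and van der Vaart (2012), and Marusic, Avella Medina and Rush (2025) for posteriors built from a loss function. Theorem 2.1 is a version that is uniform over an infinite dimensional class. Chae, Kim and Kleijn (2019) average over symmetric error densities with a second stage prior, which produces one posterior and no range. Efficient estimation with an unknown symmetric error density goes back to Stone (1975) and Bickel (1982); see Laha (2021) for the log-concave case.

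Three ideas in the proofs come from elsewhere. Smoothing an empirical measure can give Gaussian behavior beyond Donsker classes (Radulović and Wegkamp (2000), Giné and Nickl (2008)); here the likelihood ratio does the smoothing automatically. Discontinuous criteria lead to cube root rates (Chernoff (1964), Kim and Pollard (1990)). Finally, the search for exceptional increments in Section 3 follows the pattern of the functional laws of Deheuvels and Mason (1992).

### 1.5 Formulas and Notation

The letters $c$ and $C$ denote positive constants which may change from line to line. In Section 2 they depend on $\mathcal H$ only through $K$. Outer probability is understood where needed, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. By rescaling $\theta$, we may suppose in proofs that $|z_i|\le1$.

The posterior density of $b=\theta-\theta^*$ is proportional to $\pi(\theta^*+b)\exp\Lambda_h(b)$, where

$$\Lambda_h(b)=\sum_i[\log h(e_i-z_i'b)-\log h(e_i)].$$

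Define

$$U_\psi(x,s)=\int_0^s\psi(x-r)\,dr,\qquad Z_\psi(b)=\sum_i[U_\psi(e_i,z_i'b)-EU_\psi(e_i,z_i'b)].$$

For a regular class, writing $Z_h$ for $Z_{\psi_h}$, we have

$$\Lambda_h(b)=Z_h(b)-\sum_iD_h(z_i'b).\tag{1.1}$$

Fubini's theorem gives $D_h''(s)=-\int\psi_h(x)f'(x+s)\,dx$. These functions are equicontinuous at zero, since translation of $f'$ is continuous in $L^1(F\,dx)$. Also $D_h'(0)=0$ by (H2). Hence, uniformly in $h$,

$$D_h(s)=\tfrac12J_hs^2+o(s^2),\qquad J_h=-\int\psi_hf'\in[c,C].\tag{1.2}$$

Besides $f$ itself, we shall use the weight

$$\tau(x)=\int_{|y|\ge|x|}F(y)f(y)\,dy.$$

From (F),

$$f\le K\tau,\qquad|\tau'|\le2KF\tau,\qquad\int F^3\tau<\infty.\tag{1.3}$$

When $f=\phi$, the ratio $\tau/f$ is bounded.

Two standard facts about centered Gaussian processes will be needed. If one process has increments of smaller variance than another, its expected supremum is smaller (the Sudakov–Fernique inequality). The variance of a finite maximum is at most the largest individual variance. See Boucheron, Lugosi and Massart (2013) for both.

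## 2. Analysis for Regular Contaminations

### 2.1 Preliminaries

A positive, bounded, symmetric unimodal density can be written, after modification on a countable set, as

$$\log h(x)=\log h(0)-\mu_h((0,|x|)),\tag{2.1}$$

where $\mu_h$ is a measure on $(0,\infty)$.

**Lemma 2.1.** Suppose $f$ is symmetric and $-f'$ is bounded below by a positive constant on each compact subset of $(0,\infty)$. Then (H2) holds for the class of all bounded symmetric unimodal $h\ge(1-\varepsilon)\phi$. Any subclass of locally absolutely continuous densities with $|\psi_h|\le KF$ is regular.

*Proof.* By (2.1), $D_h(s)=\int\Delta(a,s)\,\mu_h(da)$, where

$$\Delta(a,s)=P(|e_1|\le a)-P(|e_1-s|\le a)=\int_0^{|s|}[f(a-r)-f(a+r)]\,dr\ge0.$$

Now $h(1)\ge(1-\varepsilon)\phi(1)$ and $h(a)\le1/(2a)$. There is thus an $a_1$, depending only on ε, with $\mu_h([1,a_1])\ge1$. On $[1,a_1]$ we have $\Delta(a,s)\ge c\min(s^2,1)$, which gives (H2).

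The score bound implies $h\ge h(0)\exp(-2K)$ on $[-1,1]$. Hence $h(0)$ is bounded, and (H1) follows with a larger $K$. ||

The next lemma is the key step. It bounds the likelihood process by a Gaussian width, with no entropy or Donsker assumption.

**Lemma 2.2.** Let $\Psi$ be any set of measurable functions with $|\psi|\le2KF$. Let $0<t\le1$ and $\kappa\ge4$, and let $T\subset\{|b|\le t\}$ have diameter $d$. Then

$$E\sup_{\psi\in\Psi,\,b\in T}|Z_\psi(b)|\le C\{t\sqrt{\kappa n}\;w_\tau(\Psi)+d\sqrt n+\kappa^{-1}+nt^6\}.$$

*Proof.* By symmetrization, the left side is at most $2E\sup|\sum_i\sigma_iU_\psi(e_i,z_i'b)|$, where the $\sigma_i$ are independent random signs.

Consider the cells $[kt,(k+1)t)$ that meet $[-1/t,1/t]$. By (1.3), $\tau$ varies by a bounded factor on the $2t$-neighborhood of any such cell. The expected number of errors in cell $k$ is therefore at most $\lambda_k=C_0nt\,\tau(kt)$, for a suitable $C_0$. Call $i$ *good* if $|e_i|\le1/t$ and the cell containing $e_i$ holds at most $\kappa\lambda_k$ errors.

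For the remaining indices we use $|U_\psi(e_i,z_i'b)|\le CtF(e_i)$. Those with $|e_i|>1/t$ contribute at most $Cnt^6$ in expectation, by (F). Given that $e_i$ is in cell $k$, the number $N$ of other errors in that cell is binomial with mean at most $\lambda_k$. Hence

$$P(1+N>\kappa\lambda_k)\le\exp(1-\kappa\lambda_k)\,E\exp N\le\exp(1-\kappa\lambda_k/2).$$

The overfull cells thus contribute at most

$$Cnt\int Ff\exp(-c\kappa nt\,\tau)\,dx=Cnt\int_0^{\tau(0)}\exp(-c\kappa nty)\,dy\le C/\kappa.$$

For the good indices, condition on the errors and replace the signs by standard normal variables, at the cost of a constant factor. This gives a Gaussian process indexed by $(\psi,b)\in(\Psi\cup-\Psi)\times T$. At most $C\kappa nt\,\tau(y)$ good errors lie within distance $t$ of any point $y$. By the Cauchy–Schwarz inequality,

$$\sum_{\rm good}U_{\psi-\tilde\psi}(e_i,z_i'b)^2\le t\sum_{\rm good}\int_{|y-e_i|\le t}(\psi-\tilde\psi)^2\,dy\le C\kappa nt^2\int(\psi-\tilde\psi)^2\tau.$$

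Also,

$$\sum_i[U_\psi(e_i,z_i'b)-U_\psi(e_i,z_i'\tilde b)]^2\le C|b-\tilde b|^2\sum_iF(e_i)^2.$$

The increments of the process therefore have smaller variance than those of

$$Ct\sqrt{\kappa n}\,W_\tau(\psi)+C\Big(\sum_iF(e_i)^2\Big)^{1/2}g'(b-b_0),$$

where $b_0\in T$ is fixed and $g$ is an independent $\mathcal N_p(0,I)$ vector. Apply the Sudakov–Fernique inequality and average over the errors. ||

**Lemma 2.3.** Suppose $\mathcal H$ is regular and $w_\tau<\infty$. Given $\eta>0$, put $M=C_\eta(1+w_\tau)$ with $C_\eta$ sufficiently large. For all large $n$, with probability at least $1-\eta$, every $h\in\mathcal H$ satisfies

$$|\Lambda_h(b)|\le M\quad\text{for }|b|\le n^{-1/2},\tag{2.2}$$

$$\Lambda_h(b)\le-cn\min(|b|^2,1)\quad\text{for }|b|\ge Mn^{-1/2}.\tag{2.3}$$

Furthermore, $\sup_{h,\,|s|\le L}|\Lambda_h(s/\sqrt n)|=O_P(1)$ for each fixed $L$.

*Proof.* The last assertion and (2.2) follow from (1.1), (1.2), Lemma 2.2 with $\kappa=4$, and Markov's inequality. We prove (2.3) over three ranges.

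*Large $b$.* Since $V$ is positive definite and $|z_i|\le1$, there is a $\gamma>0$ such that, for large $n$ and every $b$, at least $2\gamma n$ indices have $|z_i'b|\ge2\gamma|b|$. If $R$ is large, then with probability tending to one fewer than $\gamma n$ errors exceed $\gamma R$ in absolute value. For $|b|\ge R$ it follows that

$$\sum_i\log h(e_i-z_i'b)\le n\log K-\gamma n\log(1+\gamma R).$$

Since $\log h\ge-CF^2$, we also have $\inf_h\sum_i\log h(e_i)\ge-Cn$ with probability tending to one. Thus $R$ can be fixed so that, with probability tending to one,

$$\Lambda_h(b)\le-n\quad\text{for all }h\text{ and all }|b|\ge R.\tag{2.4}$$

Only the bounds $h\le K/F$ and $\log h\ge-CF^2$ were used here.

*Moderate $b$.* For $|b|\le R$, (H2) gives $E\Lambda_h(b)\le-2cn|b|^2$. By (H1) and the Arzelà–Ascoli theorem, the functions $(x,z)\mapsto F(x)^{-3}\log h(x-z'b)$, with $|z|\le1$, form a totally bounded set in the supremum norm. Chebyshev's inequality, applied on a finite net, gives

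$$\sup_{h,\,|b|\le R}\Big|\sum_i[\log h(e_i-z_i'b)-E\log h(e_i-z_i'b)]\Big|=o_P(n).\tag{2.5}$$

This proves (2.3) on $r\le|b|\le R$ for any fixed $r\in(0,\tfrac12)$.

*Small $b$.* Let $t_j=2^jM/\sqrt n$, for those $j\ge1$ with $t_j\le2r$. Failure of (2.3) on the shell $t_j/2\le|b|\le t_j$ requires $\sup|Z_h(b)|\ge cnt_j^2/4$ there. By Lemma 2.2, the total probability of failure is at most

$$C\sum_j\Big\{\frac{1+w_\tau}{2^jM}+t_j^4\Big\}\le\frac{C(1+w_\tau)}M+Cr^4.$$

Take $C_\eta$ large and $r$ small. ||

On the event of Lemma 2.3, condition (P) gives, for all $L\ge M$,

$$\sup_{\pi,h}P^{\pi,h}(\sqrt n|\theta-\theta^*|>L\,|X)\le C\exp(M)\Big\{\int_{|s|>L}\exp(-c|s|^2)\,ds+n^{p/2}\exp(-cn)\Big\}.\tag{2.6}$$

### 2.2 The Limiting Set of Posteriors

Let $\Psi_\delta$ be the set of differences $\psi_h-\psi_{\tilde h}$ whose norm in $L^2(\tau)$ is at most $\delta$. Call $\mathcal H$ *pregaussian* if its scores are totally bounded in $L^2(\tau)$ and $w_\tau(\Psi_\delta)\to0$ as $\delta\to0$. This implies $w_\tau<\infty$, and it holds for every finite regular class. Let $\mathbf W$ be a vector of $p$ independent copies of $W_f$.

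**Theorem 2.1.** Suppose $\mathcal H$ is regular and pregaussian, and $\Gamma$ is equicontinuous at $\theta^*$. Let $Q_n^{\pi,h}$ be the posterior distribution of $\sqrt n(\theta-\theta^*)$. There are random vectors $S_n(h)$ such that

$$\sup_{\pi,h}\big\|Q_n^{\pi,h}-\mathcal N_p\big((J_hV)^{-1}S_n(h),\,(J_hV)^{-1}\big)\big\|\to0$$

in probability. As a process in $h$, with the supremum norm, $S_n(h)$ converges in distribution to $V^{1/2}\mathbf W(\psi_h)$.

*Proof.* For fixed $h$ and $s$, the difference

$$Z_h(s/\sqrt n)-s'n^{-1/2}\sum_iz_i\psi_h(e_i)\tag{2.7}$$

has mean zero. Its variance is at most $|s|^2\sup_{|r|\le|s|/\sqrt n}E[\psi_h(e_1-r)-\psi_h(e_1)]^2$. This tends to zero, by continuity of translation in $L^2$ on compact sets and by (H1) in the tails.

Lemma 2.2, with $T=\{s/\sqrt n\}$, gives

$$\limsup_nE\sup_{\psi\in\Psi_\delta}|Z_\psi(s/\sqrt n)|\le C\{|s|\sqrt\kappa\,w_\tau(\Psi_\delta)+\kappa^{-1}\}.\tag{2.8}$$

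The right side vanishes on letting $\delta\to0$ and then $\kappa\to\infty$.

Let $S_n(h)$ have coordinates $Z_h(v_j/\sqrt n)$, where $v_1,\dots,v_p$ is the standard basis. The Lindeberg theorem and (2.7) give its finite dimensional limits, and (2.8) gives asymptotic equicontinuity. This proves the second assertion.

Applying (2.7) on a finite net, and (2.8) off the net, shows that

$$E\sup_h|Z_h(s/\sqrt n)-s'S_n(h)|\to0$$

for each $s$. By Lemma 2.2, these expectations are bounded for $|s|\le L$. Hence, by (1.1) and (1.2),

$$\int_{|s|\le L}\sup_h\big|\Lambda_h(s/\sqrt n)-\{s'S_n(h)-\tfrac12J_hs'Vs\}\big|\,ds\to0$$

in probability. Both exponents are uniformly $O_P(1)$ on this ball, and $\pi(\theta^*+s/\sqrt n)/\pi(\theta^*)\to1$ uniformly there. The two distributions, conditioned on the ball, therefore merge uniformly in $(\pi,h)$. Their masses outside the ball are uniformly small for large $L$, by (2.6) and the fact that $\sup_h|S_n(h)|=O_P(1)$. ||

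### 2.3 Optimal Robust Credible Intervals and the Range of Posterior Probabilities

**Theorem 2.2.** Assume (P) and (F), and let $\mathcal H$ be any regular class.

(a) Suppose $w_\tau<\infty$. For each $\eta>0$ there are constants $c$ and $C$, depending on $\mathcal H$ only through $K$, such that

$$c(1+w_f)\le\sqrt n\,L_n\le C(1+w_\tau)$$

with probability at least $1-\eta$ for all large $n$. Furthermore, $1/\underline P_n$ and $1/(1-\overline P_n)$ are $O_P(1)$.

(b) Suppose $w_f=\infty$. Then $\sqrt nL_n\to\infty$ in probability, and the analysis is brittle.

(c) If $\tau/f$ is bounded, as it is for normal errors, the following are equivalent: $L_n=O_P(n^{-1/2})$; the analysis is not brittle; $w_f<\infty$. In that case $\sqrt nL_n$ is of exact order $1+w_f$.

*Proof.* The right side of (2.6) is eventually less than $\alpha$ if $L$ is a sufficiently large constant multiple of $M$. This gives the upper bound in (a).

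By Lemma 2.3 and (P), the integral

$$\int\pi(\theta^*+s/\sqrt n)\exp\Lambda_h(s/\sqrt n)\,ds\tag{2.9}$$

is $O_P(1)$, uniformly in $(\pi,h)$. On the event of that lemma, each half of the unit ball contributes at least $c\exp(-M)$ to it. This proves the assertion about $\underline P_n$ and $\overline P_n$.

For the lower bounds, apply Theorem 2.1 to $\pi_0$ and a finite subclass $\mathcal H_0$. The posteriors of $\sqrt n\,v'(\theta-\theta^*)$ are asymptotically normal, with variances in $[c,C]$. Their centers converge jointly to variables distributed as

$$(v'V^{-1}v)^{1/2}\,W_f(\psi_h)/J_h,\qquad h\in\mathcal H_0.$$

Put $a=E\max_{\mathcal H_0}W_f(\psi_h)$. By symmetry, $E\max_{\mathcal H_0}|W_f(\psi_h)|\le2a+C$. We can therefore choose $\mathcal H_0$ with $a\ge w_f/3-C$ if $w_f$ is finite, and with $a$ arbitrarily large if it is not.

The maximum and minimum of $W_f(\psi_h)$ over $\mathcal H_0$ have variance at most $C$. With probability at least $1-\eta/4$, they lie within some $C_\eta$ of $a$ and $-a$, respectively. If $a>C_\eta$, one center then exceeds $c(a-C_\eta)$, and another is below $-c(a-C_\eta)$.

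On this scale, an interval credible for all of $\mathcal H_0$ has length at least $c$ and comes within distance $C$ of every center. Its length is therefore at least $\max(c,\,ca-C)$. This proves the lower bound in (a). Letting $a\to\infty$ proves both statements in (b).

Under the assumption of (c), the Sudakov–Fernique inequality gives $w_\tau\le Cw_f$. Thus (c) follows from (a) and (b). ||

**Example 1.** No uniform bound on the change in the score, however tight, is enough. Let $f=\phi$ and $0<\delta\le1$, and let $\mathcal H$ consist of the symmetric unimodal $h\ge(1-\varepsilon)\phi$ with $|\psi_h(x)-x|\le\delta$.

Divide $[1,2]$ into $m$ equal cells. On any chosen cells, and on their reflections, add to $\log\phi$ a tent with slopes $\pm\delta$, and then renormalize. For large $m$ the result lies in $\mathcal H$. The cells make independent contributions to $W_\phi$, with standard deviations of order $\delta m^{-1/2}$. Keeping the positive ones gives $w_\phi\ge c\delta\sqrt m$. Hence $w_\phi=\infty$, and the analysis is brittle.

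Asymmetric contaminations bias an intercept, but the criterion continues to govern the slopes.

**Corollary 2.1.** Let $f=\phi$, and let the first coordinate of every $z_i$ be 1. Suppose the members of $\mathcal H$ are locally absolutely continuous and unimodal about zero, with $h\ge(1-\varepsilon)\phi$ and $|\psi_h|\le KF$. Then there are uniformly bounded shifts $a_h$ such that $\{h(\cdot-a_h)\}$ is regular. Theorem 2.2 holds for $\mathcal H$ whenever the first coordinate of $v$ is zero, the widths being those of the shifted class.

*Proof.* The derivative of $a\mapsto E\log h(e_1-a)$ is $\exp(-a^2/2)k_h(a)$, where

$$k_h(a)=\int\psi_h(x)\phi(x)\exp(-ax)\,dx.$$

Now $x\psi_h(x)\ge0$. As in Lemma 2.1, $|\psi_h|$ has integral at least 1 over each of $[1,a_1]$ and $[-a_1,-1]$, for a suitable $a_1$. On one of these intervals $\exp(-ax)\ge1$, so $k_h'\le-c$ everywhere.

Since $|k_h(0)|\le C$, the function $k_h$ has a unique zero $a_h$, and $|a_h|\le C$. Conditions (H1) and (H2) follow for the shifted densities.

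Shifting $h$ merely translates the intercept. The posterior of the slopes is thus unchanged if the prior is translated by the same amount. Bounded translations preserve the bounds in (P) and the continuity of $\pi_0$, so the proof of Theorem 2.2 applies. ||

### 2.4 The ML-II Posterior

Let $(\hat\pi,\hat h)$ be any measurable choice with $m(X|\hat\pi,\hat h)\ge\frac12\sup_{\Gamma\times\mathcal H}m(X|\pi,h)$.

**Theorem 2.3.** Under the conditions of Theorem 2.1, suppose also that $f\in\mathcal H$. Then

$$\|P^{\hat\pi,\hat h}(\cdot|X)-P^{\pi_0,f}(\cdot|X)\|\to0$$

in probability. Consequently, the ML-II posterior median of $v'\theta$ is asymptotically normal about $v'\theta^*$, with the efficient variance $v'V^{-1}v/(nJ_f)$. Equal tailed ML-II credible intervals have asymptotically exact coverage.

*Proof.* The bounds on (2.9) show that, uniformly in $(\pi,h)$,

$$\log m(X|\pi,h)=\sum_i\log h(e_i)-\tfrac p2\log n+O_P(1).$$

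Hence $\sum\log\hat h(e_i)\ge\sum\log f(e_i)-O_P(1)$. By (2.5) at $b=0$, $\int f\log(f/\hat h)\to0$ in probability, and so $\hat h\to f$ in $L^1$.

Within $\mathcal H$, convergence $h_k\to f$ in $L^1$ forces $\psi_{h_k}\to\psi_f$ in $L^2(\tau)$. Indeed, by total boundedness and (H1), every subsequence has a further subsequence along which $\psi_{h_k}$ and $\log h_k(0)$ converge. Then $\log h_k$ converges locally uniformly, necessarily to $\log f$, and this identifies the limit of the scores.

It follows that $J_{\hat h}\to J_f$ and, by (2.8), that $S_n(\hat h)-S_n(f)\to0$ in probability. Theorem 2.1 gives the first assertion. The others follow because $J_f$ is the Fisher information of $f$ and $S_n(f)$ is asymptotically $\mathcal N_p(0,J_fV)$. ||

## 3. Unimodality Preserving Contaminations of the Model

Take $p=1$, $z_i=1$ and $f=\phi$, so that the elicited model is exactly right. For $\varepsilon'>0$, consider the symmetric analogue of the unimodal class of Berger and Berliner:

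$$\mathcal H_U=\{h:\ h\text{ is symmetric and unimodal, and }(1-\varepsilon)\phi\le h\le(1+\varepsilon')\phi(0)\}.$$

### 3.1 Preliminaries and Notation

We may take $\theta^*=0$. Put

$$t=t_n=(\log n/n)^{1/3},\qquad Q=nt^2=\sqrt{nt\log n}.$$

With $\mu_h$ as in (2.1), define

$$A_h=\int\sqrt{\phi(a)}\,\mu_h(da),\qquad B_h=\int a\phi(a)\,\mu_h(da),\qquad\rho=\sup_{h\in\mathcal H_U}A_h/B_h.$$

We have $\mu_h((0,a))\le C+a^2/2$ and $\mu_h([1,a_1])\ge1$. Hence $A_h$ and $B_h$ lie in $[c,C]$, and $\rho$ is finite.

Integration by parts expresses $A_h$ and $B_h$ as integrals of $\log[h(0)/h(a)]$ against fixed functions with Gaussian decay. Both are therefore continuous under pointwise convergence in $\mathcal H_U$.

Let $N(a,\theta)=\#\{i:|e_i-\theta|\le a\}$, and let $\xi(a,\theta)$ be $N(a,\theta)-N(a,0)$ minus its mean. Then

$$\Lambda_h(\theta)=\int\xi(a,\theta)\,\mu_h(da)-nD_h(\theta),\qquad D_h(\theta)=B_h\theta^2+O(\theta^4).\tag{3.1}$$

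The second formula holds uniformly in $h$, by Taylor expansion of $\Delta(a,\theta)=2\Phi(a)-\Phi(a+\theta)-\Phi(a-\theta)$. Fix $R$ as in (2.4), whose proof applies to $\mathcal H_U$.

**Lemma 3.1.** With probability tending to one, for all $h\in\mathcal H_U$, all $a,\tilde a,T\ge0$, and all $|\theta|,|\tilde\theta|\le R$,

$$|\xi(a,\theta)-\xi(\tilde a,\tilde\theta)|\le C\sqrt{n(|a-\tilde a|+|\theta-\tilde\theta|)\log n}+C\log n,\tag{3.2}$$

$$\int_{a>T}|\xi(a,\theta)-\xi(a,\tilde\theta)|\,\mu_h(da)\le C\exp(-T^2/16)\sqrt{n|\theta-\tilde\theta|\log n}+C\log^2n.\tag{3.3}$$

For all sufficiently large constants $M$, $\;\sup_{\pi,h}P^{\pi,h}(|\theta|>Mt\,|X)\to0$ in probability.

*Proof.* Apply Bernstein's inequality to the intervals whose endpoints are quantiles of order $j/n$, and sandwich any other interval between two of these. With probability tending to one, the number of errors in every interval $I$ then differs from its mean by at most $C\sqrt{nP(I)\log n}+C\log n$. This gives (3.2).

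The same bound shows that the integrand in (3.3) is at most

$$C\exp(-a^2/8)\sqrt{n|\theta-\tilde\theta|\log n}+C\log n.$$

Use this for $a\le R+3\sqrt{\log n}$. With probability tending to one, $N(a,\theta)=n$ for all larger $a$, and there the integrand is at most $Cn\exp(-(a-R)^2/2)$. The growth bound on $\mu_h$ now gives (3.3).

By (3.1), (3.3) and (P), the normalizing integral of every posterior is at least $ct\exp(-CQ)$. By Lemma 2.1, (3.3) and (2.4), $\Lambda_h(\theta)\le-cM^2Q$ for $|\theta|\ge Mt$, once $M$ and $n$ are large. The last assertion follows. ||

### 3.2 The Optimal Robust Credible Interval

**Theorem 3.1.** For a normal location sample, with $\mathcal H=\mathcal H_U$ and any $\Gamma$ satisfying (P), the analysis is brittle. For every $\alpha\in(0,1)$,

$$(n/\log n)^{1/3}L_n\to2\rho^{2/3}\quad\text{in probability}.$$

*Proof.* **Upper bound.** Fix $\sigma>\rho^{2/3}$, and take $M>\sigma$ as in Lemma 3.1. We show that all the posteriors concentrate on $[-\sigma t,\sigma t]$. By symmetry, it suffices to treat $\theta=st$ with $\sigma\le s\le M$.

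By Jensen's inequality and (P), the posterior density at $\theta$ is at most

$$C\theta^{-1}\exp\Big\{\Lambda_h(\theta)-\theta^{-1}\int_0^\theta\Lambda_h(r)\,dr\Big\}.\tag{3.4}$$

By (3.1), the exponent equals

$$\int\zeta(a,\theta)\,\mu_h(da)-\tfrac23B_hs^2Q+o(Q),\qquad\zeta(a,\theta)=\xi(a,\theta)-\int_0^1\xi(a,y\theta)\,dy.$$

Almost surely, $\zeta(a,\theta)$ is the centered sum of the variables $k(e_i-a)-k(e_i+a)$, where $k(y)=(y/\theta)1\{0<y\le\theta\}$. These variables are bounded by 1. For fixed $T$, the variance of their sum is at most $(\frac23+o(1))n\phi(a)\theta$, uniformly for $a\le T$. For fixed $\delta>0$ and large $n$, Bernstein's inequality therefore gives

$$P\Big(\zeta(a,st)>(1+\delta)\tfrac23\sqrt{s\phi(a)}\,Q\Big)\le n^{-(1+\delta)/3}.$$

A grid of mesh $\delta t$ on $[0,T]\times[\sigma t,Mt]$ has $O(n^{1/3})$ points. With probability tending to one, the displayed event occurs at none of them. By (3.2), passing to a point off the grid changes $\zeta$ by at most $C\sqrt\delta\,Q+C\log n$. The range $a>T$ is controlled by (3.3).

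Choose $T$ large and then $\delta$ small. Uniformly in $h$ and $s$, the exponent in (3.4) is then at most

$$\tfrac23Q\{\sqrt s\,A_h-s^2B_h+\eta\}\le-\tfrac23Q\{B_h\sqrt s\,(s^{3/2}-\rho)-\eta\},$$

where $\eta>0$ is as small as we please. Since $s^{3/2}\ge\sigma^{3/2}>\rho$, this is at most $-cQ$. Hence $L_n\le2\sigma t$ with probability tending to one.

**Lower bound.** Fix $0<\sigma<\sigma_1<\rho^{2/3}$, and choose $\gamma$ with $\rho^{-1}<\gamma<\sigma_1^{-3/2}$. Take $M$ in Lemma 3.1 to be a multiple of $\sigma_1$. We construct a member of $\mathcal H_U$, depending on the errors, whose posterior concentrates to the right of $\sigma t$.

*Step 1: densities with movable jumps.* Choose $h\in\mathcal H_U$ with $\gamma A_h-B_h>0$. Mixing in a small multiple of $\phi$ preserves this inequality. We may therefore assume that

$$\inf h/\phi>1-\varepsilon,\qquad h(0)<(1+\varepsilon')\phi(0).$$

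Write $\gamma A_h-B_h=2\beta$.

Divide $(0,T]$ into cells $((j-1)\ell,j\ell]$, with $\mu_h$-masses $d_j$. Given a point $a_j$ in each cell, let $\tilde h$ be the density corresponding, through (2.1), to the measure

$$\sum_jd_j\delta_{a_j}+\mu_h|_{(T,\infty)}.$$

Before normalization, $\tilde h(x)$ equals $h(x)$ for $x>T$, and lies between $h(x+\ell)$ and $h((x-\ell)_+)$ for $0\le x\le T$. Its normalizing constant is $1+O(\ell)$. Thus $\tilde h\in\mathcal H_U$ for every choice of the $a_j$, provided $\ell$ is small relative to $T$.

Put $\tilde A=\sum d_j\sqrt{\phi(a_j)}$. For $T$ large and $\ell$ small, we also have $\gamma\tilde A-B_{\tilde h}\ge\beta$.

*Step 2: placing the jumps.* Let $\sigma_1/\delta$ be an integer, and put $s_k=k\delta$. Call $a$ *favorable* if, whenever $-M\le s_k<\sigma_1$,

$$\xi(a,s_{k+1}t)-\xi(a,s_kt)\ge2\gamma\sqrt{\phi(a)}\,(s_k)_+\delta Q.\tag{3.5}$$

The left side is the centered count in $a+(s_kt,s_{k+1}t]$ minus the centered count in $-a+[s_kt,s_{k+1}t)$. Each count has mean $(1+o(1))n\phi(a)\delta t$.

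Suppose for the moment that the sample size is Poisson with mean $n$, and let $a$ lie in the middle third of a cell. The counts are then independent Poisson variables. Inequality (3.5) holds if the first count is $x_k$ standard deviations above its mean and the second is $x_k$ below, where

$$x_k^2=(1+o(1))\gamma^2(s_k)_+^2\,\delta\log n.$$

By Stirling's formula, each of these events has probability at least $c\exp(-(x_k+1)^2/2)$. Since $\sum_k(s_k)_+^2\delta\le\sigma_1^3/3$,

$$P(a\text{ is favorable})\ge n^{-\gamma^2\sigma_1^3/3-o(1)}.$$

The middle third of each cell contains $n^{1/3-o(1)}$ points spaced $3Mt$ apart, and these involve disjoint intervals. As $\gamma^2\sigma_1^3<1$, the probability that some cell has no favorable point is at most $\exp(-n^c)$ for large $n$. Conditioning on the sample size being $n$ multiplies this bound by $O(\sqrt n)$. With probability tending to one, we may thus take every $a_j$ to be favorable.

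*Step 3: the resulting posterior.* Multiply (3.5) at $a_j$ by $d_j$, and sum over $j$ and $k$. Use (3.3) for the range $a>T$, and again, with $T=0$, for values between grid points. By (3.1), for $s\in[-M,\sigma]$ and $s'\in[\sigma_1-\delta,\sigma_1]$,

$$\begin{aligned}\Lambda_{\tilde h}(s't)-\Lambda_{\tilde h}(st)&\ge Q\{\gamma\tilde A(\sigma_1^2-s_+^2)-B_{\tilde h}(\sigma_1^2-s^2)-\eta\}\\&\ge Q\{\beta(\sigma_1^2-\sigma^2)-\eta\}.\end{aligned}$$

Here $\eta\le C\{\exp(-T^2/16)+\sqrt\delta\}+o(1)$, with $C$ independent of $T$, $\ell$ and $\delta$. Choosing $T$, $\ell$ and $\delta$ in that order makes the right side at least $cQ$.

The posterior mass of $[-Mt,\sigma t]$ is consequently at most $C\delta^{-1}\exp(-cQ)$. Together with Lemma 3.1, this gives $P^{\pi_0,\tilde h}(\theta>\sigma t\,|X)\to1$.

By symmetry, another member of $\mathcal H_U$ has a posterior concentrating to the left of $-\sigma t$. This proves brittleness. An interval credible under both posteriors must meet both half lines, so $L_n\ge2\sigma t$ with probability tending to one. ||

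**Comments.** 1. For $h=\phi$ we have $\mu_h(da)=a\,da$, so that $A_h/B_h=4(2\pi)^{-1/4}$. Therefore

$$2\rho^{2/3}\ge2\big(16/\sqrt{2\pi}\big)^{1/3}>3.7$$

for all $\varepsilon,\varepsilon'>0$. Reducing ε does not restore the usual rate, and it cannot bring the constant below this value.

2. The upper bound shows that the posteriors are uniformly consistent. The brittleness arises because small jumps of $h$ can be aligned with chance clusters in the sample.

## 4. Log-Concavity Preserving and Scale Contaminations

### 4.1 The Classes

For $\nu\ge0$, let

$$\mathcal H_C=\{h\ge(1-\varepsilon)\phi:\ h\text{ is symmetric and unimodal, and }\log h(x)-\nu x^2/2\text{ is concave}\}.$$

For $\nu=0$ these are all the symmetric contaminations that preserve log-concavity. For $\nu>0$ polynomial tails are allowed. We also consider the normal scale contaminations

$$\mathcal H_S=\Big\{(1-\varepsilon)\phi+\varepsilon\int\sigma^{-1}\phi(\cdot/\sigma)\,G(d\sigma):\ G\text{ is a distribution on }[1,\infty)\Big\}.$$

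A natural companion class of priors consists of all log-concave $\pi\ge(1-\varepsilon)\pi_0$, where $\pi_0$ is positive and log-concave. This class is uniformly bounded: if $\pi\ge c$ on a ball, then $\pi\ge\sqrt{c\,\pi(\theta)}$ on a ball of half the radius, while $\int\pi=1$. Since concave functions that are uniformly bounded on a ball are uniformly Lipschitz on a smaller ball, the class satisfies (P) and is equicontinuous at $\theta^*$.

### 4.2 The Range of Posterior Probabilities

Let

$$R_n=\sup_{\pi,h}\|P^{\pi,h}(\cdot|X)-P^{\pi_0,\phi}(\cdot|X)\|.$$

This is the largest change that the two contaminations together can make in any posterior probability.

**Theorem 4.1.** Assume (P) and (F), with $\Gamma$ equicontinuous at $\theta^*$.

(a) If $f$ is as in Lemma 2.1, then $\mathcal H_C$ and $\mathcal H_S$ are regular and pregaussian. Theorems 2.1 and 2.2(a) therefore apply to them, as does Theorem 2.3 when the class contains $f$.

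(b) Let $f=\phi$ and $\mathcal H=\mathcal H_C$, with $\nu$ fixed. For each $\eta>0$ there are constants $c$ and $C$ such that, for all sufficiently small ε,

$$\liminf_{n\to\infty}P(c\,\varepsilon^{1/4}<R_n<C\varepsilon^{1/4})\ge1-\eta.$$

*Proof.* (a) For $h\in\mathcal H_C$, put $u=\log[h/((1-\varepsilon)\phi)]$, so that $\psi_h(x)=x-u'(x)$. Wherever $u$ is differentiable,

$$0\le u(x+s)\le u(x)+u'(x)s+(\nu+1)s^2/2\quad\text{for all }s.$$

Minimizing over $s$ gives the first inequality below, and Jensen's inequality gives the second:

$$(u')^2\le2(\nu+1)u,\qquad\int u\phi\le-\log(1-\varepsilon).\tag{4.1}$$

The first shows that $\sqrt u$ is Lipschitz, and the second then bounds $u(0)$. Hence $|\psi_h|\le CF$. Moreover, $\psi_h(x)+\nu x$ is nondecreasing.

For $h\in\mathcal H_S$, we have $\psi_h(x)=xr(x)$, where $r(x)$ is the conditional mean of $\sigma^{-2}$ given an error $x$. Thus $0<r\le1$, and $r$ is nonincreasing in $|x|$. Both classes are regular by Lemma 2.1.

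In both cases the functions $\psi_h/F^{3/2}$ are uniformly bounded and of uniformly bounded variation. For $\mathcal H_C$ this follows by integration by parts. Uniformly bounded monotone functions have metric entropy at most $C/\delta$ in $L^2$ of any finite measure (van der Vaart and Wellner (1996), Theorem 2.7.5). The measure $F^3\tau\,dx$ is finite by (1.3), so the scores have entropy at most $C/\delta$ in $L^2(\tau)$. Dudley's entropy bound gives

$$w_\tau(\Psi_\delta)\le C\int_0^\delta r^{-1/2}\,dr\le C\sqrt\delta.\tag{4.2}$$

(b) For $\varepsilon\le\frac12$, the constants above can be taken independent of ε. By Theorem 2.1 and a linear change of variables, $R_n$ converges in distribution to

$$R=\sup_h\big\|\mathcal N_p(\mathbf W(\psi_h)/J_h,\,I/J_h)-\mathcal N_p(\mathbf W(\psi_\phi),\,I)\big\|.$$

By (4.1), $\int(\psi_h-\psi_\phi)^2\phi\le C\varepsilon$, and hence $J_h=1+O(\sqrt\varepsilon)$. Thus, as $\varepsilon\to0$,

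$$R=2\Phi(Y/2)-1+O_P(\sqrt\varepsilon),\qquad Y=\sup_h|\mathbf W(\psi_h-\psi_\phi)|.$$

Taking $\delta=C\sqrt\varepsilon$ in (4.2) gives $EY\le C\varepsilon^{1/4}$, which proves the upper bound.

For the lower bound, divide $[1,2]$ into $m=\lceil\varepsilon^{-1/2}\rceil$ equal cells. When $|x|$ is in cell $j$, let $\beta_j(x)$ be half the squared distance from $|x|$ to the nearer endpoint of that cell. Let $\beta_j=0$ elsewhere. For any set $S$ of cells, define

$$h_S\propto\phi\exp\Big(\sum_{j\in S}\beta_j\Big).$$

The sum in the exponent has second derivative at most 1 in the sense of distributions, so $h_S$ is symmetric and log-concave. The sum lies in $[0,\varepsilon]$, so $h_S\ge\exp(-\varepsilon)\phi\ge(1-\varepsilon)\phi$. Thus $h_S\in\mathcal H_C$.

The first coordinates $G_j$ of the vectors $\mathbf W(\beta_j')$ are independent centered normal variables, with variances of exact order $m^{-3}$. Taking $S=\{j:G_j>0\}$ gives $Y\ge\sum_j(G_j)_+$. This sum has mean at least $cm^{-1/2}$ and variance at most $Cm^{-2}$. Hence $Y\ge c\,\varepsilon^{1/4}$ with probability tending to one as $\varepsilon\to0$. ||

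## 5. Conclusions

A robust Bayesian analysis can allow nonparametric uncertainty in both the prior and the error density and still reach conclusions at the usual rate. Three points bear on the choice of classes.

I. *The criterion.* For regular classes and normal data, large sample robustness is decided by one number, the Gaussian width of the scores. Closeness of the densities, or even of the scores, does not decide it.

II. *Shape.* Unimodality is an appealing restriction on a contaminated prior, but it is too weak for a contaminated model. A one-sided bound on the curvature of $\log h$ is strong enough, and it still allows heavy tails.

III. *Selection.* Under the conditions of Theorem 2.3, choosing both the prior and the model by ML-II costs nothing to first order, either in efficiency or in coverage.

The results are asymptotic, with $p$ fixed. When $\tau/f$ is unbounded, the case $w_f<\infty=w_\tau$ is not settled. We have also not determined the behavior of the ML-II posterior over $\mathcal H_U$, or a criterion for general classes that violate the score bound in (H1).
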